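\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Strong Converse for Memoryless Bi-Static ISAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the rate-distortion theorem of Ahmadipour, Wigger, and Shamai for finite-alphabet memoryless integrated sensing and communication (ISAC). Their theorem says that, up to boundary points, the achievable region does not depend on the allowed decoding-error probability $\epsilon$ and excess-distortion probability $\delta$ when $\epsilon+\delta<1$. Our converse consists of one exponential-moment inequality and a finite cover of the input distributions by half-spaces. It shows that outside the region the probability of succeeding at both tasks decays exponentially, for every block estimator, and it extends to encoders that use the backscattered signal as feedback. The same argument handles Stein's exponent as the sensing measure, with open-loop encoding, average decoding error, and false-alarm probability $\delta$. There we prove the region of Ahmadipour \emph{et al.} for $2\epsilon+\delta<1$, show that it can be exceeded otherwise, and determine the closure of the achievable set for all $\epsilon+\delta<1$.
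\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries a message and probes the environment. In the model studied here, a transmitter (Tx) communicates with a receiver (Rx) over a state-dependent memoryless channel. A radar receiver, which knows the channel inputs, observes a backscattered signal and makes inferences about the state.

The tradeoff between rate and expected distortion was found in \cite{KCK,AKWC}. Tradeoffs between rate and detection-error exponents were studied in \cite{JW,WJ,CWEB}. Ahmadipour, Wigger, and Shamai \cite{AWS} stated strong converses for excess distortion and for Stein's exponent, assuming that the allowed communication and sensing error probabilities satisfy $\epsilon+\delta<1$. Their subsequent work \cite{AWS2} treats two detection-error exponents, under maximal decoding error or under average error bounded by $1/2$. Sturma and Wigger \cite{SW} extended the distortion result to encoders that see the Rx's outputs, or a degraded version of them, and left generalized feedback open.

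The proofs in \cite{AWS,SW} use the change-of-measure method of \cite{TW,HWS}. They expurgate the code, condition the channel on typical sets, single-letterize the resulting entropies, and pass to a subsequence of blocklengths. They also restrict to symbolwise estimators, a step that needs justification under the excess-distortion criterion (Remark~\ref{rem:symbol}). For worst-message detection criteria, another route is to extract a constant-composition subcode; see, e.g., \cite{OM}.

In this paper, we prove the main theorem of \cite{AWS} with none of these steps. Outside the region, every codeword satisfies one of finitely many linear inequalities in its type. One of them rules out sensing and each of the others rules out decoding. A single concentration inequality, Lemma~\ref{lem:conc}, gives both conclusions. The direct part is also proved, so no coding theorem is quoted. The argument extends to generalized feedback (Proposition~\ref{prop:fb}).

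The Stein-exponent theorem of \cite{AWS} needs a correction. We prove it for $2\epsilon+\delta<1$, give a counterexample for the rest of the range $\epsilon+\delta<1$, and find the correct region there. As usual, all regions are characterized up to closure, which cannot be avoided (Remark~\ref{rem:closure}).

The ingredients are classical, and our contribution is the way they are combined. Lemma~\ref{lem:conc} is Hoeffding's exponential-moment argument \cite{Hoeffding}, with the symbolwise optimization of \cite[Lemma~1]{AKWC} applied to the exponential moment instead of the mean. Lemma~\ref{lem:lr} is the likelihood-ratio bound behind Stein's lemma and the standard proof of Wolfowitz's strong converse \cite{Wolfowitz}, \cite[Sec.~5.8]{Gallager}; see also \cite{PPV}. The direct parts use Shannon's threshold decoder \cite{Shannon}. The failure of the strong converse for compound channels under average error, and the idea of sacrificing part of the message set, are due to Ahlswede and Wolfowitz \cite{Ahlswede,AW}.

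\textit{Notation:} All alphabets are finite and logarithms are natural. The type of $x^n$ is $\pi_{x^n}$. For a probability mass function (pmf) $P$ and a function $f$ on $\mathcal X$, we write $\ip{P}{f}=\sum_xP(x)f(x)$, so that $\sum_tf(x_t)=n\ip{\pi_{x^n}}{f}$. The output pmf of a channel $W$ with input pmf $P$ is $PW$. A superscript $n$ on a pmf or channel denotes its $n$-fold product. Closures of sets of pairs are taken in $(0,\infty)\times\mathbb R$.

\section{Memoryless State with Distortion as the Sensing Criterion}\label{sec:dist}
Let $R>0$ and let the message $M$ be uniform on $\{1,\dots,N\}$, where $N=\lceil e^{nR}\rceil$. The Tx sends the codeword $X^n=x^n(M)$. The state $S^n$ is i.i.d.\ $P_S$ and independent of $M$, and a memoryless channel $P_{YZ|XS}$ produces $Y^n$ at the Rx and $Z^n$ at the radar. The Rx decodes $\hat M=g(Y^n)$. The radar forms an arbitrary estimate $\hat S^n=h(X^n,Z^n)\in\hat{\mathcal S}^n$, whose distortion is
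\begin{equation}
\dist=\frac1n\sum_{t=1}^nd(\hat S_t,S_t)
\end{equation}
for a given real-valued function $d$. A \emph{code} consists of the codewords, $g$, and $h$.

\begin{definition}
A pair $(R,D)$ is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes satisfies
\begin{equation}
\varlimsup_{n\to\infty}\Pr[\hat M\ne M]\le\epsilon,\quad
\varlimsup_{n\to\infty}\Pr[\dist>D]\le\delta.
\end{equation}
\end{definition}

Let $W(y|x)=\sum_sP_S(s)P_{Y|XS}(y|x,s)$, and let $I(P)$ be the mutual information across $W$ with input pmf $P$. Define
\begin{equation}\label{eq:c}
c(x)=\sum_z\min_{a\in\hat{\mathcal S}}\sum_sP_S(s)P_{Z|XS}(z|x,s)\,d(a,s),
\end{equation}
and let $\hat s(x,z)$ attain the minimum. Then $\ip Pc=\mathbb E[d(\hat s(X,Z),S)]$ when $X\sim P$. Let $\mathcal R$ be the set of pairs $(R,D)$ for which some pmf $P$ satisfies
\begin{equation}\label{eq:region}
R\le I(P)\quad\text{and}\quad D\ge\ip Pc.
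\end{equation}
This is the region of \cite[Theorem~1]{AWS}, where the first condition is printed as an equality. It is closed, by continuity and compactness.

\begin{theorem}\label{thm:dist}
(i) If $R>0$ and $(R,D)\notin\mathcal R$, then
$\Pr[\hat M=M,\ \dist\le D]$
tends to $0$ exponentially in $n$, uniformly over all rate-$R$ codes.

(ii) If $0<R<I(P)$ and $D>\ip Pc$ for some $P$, then $(R,D)$ is $(0,0)$-achievable.

Hence, whenever $\epsilon,\delta\ge0$ and $\epsilon+\delta<1$, the closure of the set of $(\epsilon,\delta)$-achievable pairs is $\mathcal R$.
\end{theorem}

\begin{IEEEproof}
Parts (i) and (ii) are proved in the two subsections below. For an $(\epsilon,\delta)$-achievable pair, the probability in (i) is at least $1-\epsilon-\delta-o(1)$, so the pair lies in $\mathcal R$. Conversely, every point of $\mathcal R$ is a limit of pairs covered by (ii).
\end{IEEEproof}

The converse rests on the following lemma. It says that a Hoeffding-type bound survives when actions $A_t$ are chosen after the whole side information $V^n$ has been seen.

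\begin{lemma}\label{lem:conc}
Let $(U_t,V_t)\sim P_t$, $t=1,\dots,n$, be independent pairs. Let each function $f_t(a,u)$ take values in an interval of length $B>0$, and put
\[
\mu_t=\sum_v\min_a\sum_uP_t(u,v)f_t(a,u).
\]
If $A^n$ is any function of $V^n$ and $\gamma>0$, then
\begin{equation}
\Pr\Big[\sum_tf_t(A_t,U_t)\le\sum_t\mu_t-n\gamma\Big]\le e^{-n\gamma^2/(2B^2)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
After adding constants, $0\le f_t\le B$. For $\lambda>0$,
\begin{align}
\mathbb E\big[&e^{-\lambda\sum_tf_t(A_t,U_t)}\big]\nonumber\\
&=\sum_{v^n}\prod_t\sum_uP_t(u,v_t)\,e^{-\lambda f_t(a_t(v^n),u)}\nonumber\\
&\le\prod_t\sum_v\max_a\sum_uP_t(u,v)\,e^{-\lambda f_t(a,u)}\label{eq:factor}\\
&\le\prod_t\big(1-\lambda\mu_t+\lambda^2B^2/2\big)\label{eq:taylor}\\
&\le e^{-\lambda\sum_t\mu_t+n\lambda^2B^2/2}.\nonumber
\end{align}
Here \eqref{eq:factor} maximizes each factor separately, and \eqref{eq:taylor} uses $e^{-r}\le1-r+r^2/2$ for $r\ge0$. Markov's inequality bounds the probability by $e^{-n\lambda\gamma+n\lambda^2B^2/2}$. Take $\lambda=\gamma/B^2$.
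\end{IEEEproof}

The case without actions gives the usual likelihood-ratio bound.

\begin{lemma}\label{lem:lr}
Let $W,Q$ be channels from $\mathcal X$ to $\mathcal Y$ such that $k(x)=D(W(\cdot|x)\|Q(\cdot|x))$ is finite for all $x$. For every $\gamma>0$ there is $\kappa>0$ such that, for all $n$, $x^n$, and $\mathcal G\subseteq\mathcal Y^n$,
\begin{equation}
W^n(\mathcal G|x^n)\le e^{-\kappa n}+e^{n(\ip{\pi_{x^n}}{k}+\gamma)}\,Q^n(\mathcal G|x^n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:conc} with constant $V_t$, with $U_t\sim W(\cdot|x_t)$, and with $f_t(a,y)=\log\frac{Q(y|x_t)}{W(y|x_t)}$ on the support of $U_t$. Then $\mu_t=-k(x_t)$, and $B$ depends only on $W$ and $Q$. So, outside a set of $W^n(\cdot|x^n)$-probability at most $e^{-\kappa n}$,
\[
W^n(y^n|x^n)\le e^{n(\ip{\pi_{x^n}}{k}+\gamma)}Q^n(y^n|x^n).
\]
Sum this over the remaining $y^n\in\mathcal G$.
\end{IEEEproof}

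\subsection{Strong Converse Proof}\label{sec:conv}
Fix $(R,D)\notin\mathcal R$.

\textbf{Covering:} For a strictly positive pmf $q$ on $\mathcal Y$, let $k_q(x)=D(W(\cdot|x)\|q)$. Since $\ip P{k_q}=I(P)+D(PW\|q)$, we have $\inf_q\ip P{k_q}=I(P)$. Every pmf $P$ violates \eqref{eq:region}, so the open sets
\[
\{P:\ip Pc>D+\gamma\},\qquad\{P:\ip P{k_q}<R-2\gamma\},
\]
taken over all $\gamma>0$ and all $q$, cover the compact simplex of pmfs on $\mathcal X$. Take a finite subcover and its smallest $\gamma$. This gives $q_1,\dots,q_K$ such that every $P$ satisfies
\begin{equation}\label{eq:cover}
\ip Pc>D+\gamma\quad\text{or}\quad\min_{j\le K}\ip P{k_{q_j}}<R-2\gamma.
\end{equation}
Given a code, let $\mathcal M_{\rm S}$ contain the messages whose codeword type satisfies the first inequality, and let $\mathcal M_{\rm C}$ contain the others. Below, $\kappa>0$ is a small constant that depends neither on $n$ nor on the code.

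\textbf{Proof of Distortion Bound:} Given $M=m$, the pairs $(S_t,Z_t)$ are independent and $\hat S^n$ is a function of $Z^n$. Lemma~\ref{lem:conc} applies with $f_t=d$ and, by \eqref{eq:c}, $\mu_t=c(x_t(m))$. For $m\in\mathcal M_{\rm S}$ we have $\sum_t\mu_t-n\gamma>nD$. Therefore
\begin{equation}\label{eq:S}
\Pr[\dist\le D,\ M\in\mathcal M_{\rm S}]\le e^{-\kappa n}.
\end{equation}

\textbf{Proof of Channel Coding Bound:} Let $\mathcal G_m=g^{-1}(m)$. For $m\in\mathcal M_{\rm C}$, apply Lemma~\ref{lem:lr} with $Q(\cdot|x)$ equal to the $q_j$ supplied by \eqref{eq:cover}:
\[
\Pr[\hat M=m\,|\,M=m]\le e^{-\kappa n}+e^{n(R-\gamma)}\sum_{j=1}^Kq_j^n(\mathcal G_m).
\]
The sets $\mathcal G_m$ are disjoint and $N\ge e^{nR}$. Summing over $m\in\mathcal M_{\rm C}$ and dividing by $N$ thus gives
\begin{equation}\label{eq:C}
\Pr[\hat M=M,\ M\in\mathcal M_{\rm C}]\le e^{-\kappa n}+Ke^{-\gamma n}.
\end{equation}
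Adding \eqref{eq:S} and \eqref{eq:C} proves (i).

\subsection{Achievability Proof}\label{sec:ach}
Choose $\gamma>0$ with $R+\gamma<I(P)$, and draw all codeword symbols i.i.d.\ $P$. Say that message $m$ \emph{passes} if
\begin{equation}\label{eq:pass}
W^n(Y^n|X^n(m))>e^{n(R+\gamma)}(PW)^n(Y^n).
\end{equation}
The Rx outputs the passing message if it is unique, and $1$ otherwise. The radar outputs $\hat S_t=\hat s(X_t,Z_t)$.

By the law of large numbers, with probability tending to $1$ the true message passes and $\dist\le D$. Any other codeword $X^n(m')$ is independent of $Y^n$, and $\mathbb E[W^n(y^n|X^n(m'))]=(PW)^n(y^n)$ for every $y^n$. By Markov's inequality it passes with probability at most $e^{-n(R+\gamma)}$, and there are $N-1\le e^{nR}$ such codewords. So the codebook average of $\Pr[\hat M\ne M]+\Pr[\dist>D]$ tends to $0$. Choosing for each $n$ a codebook no worse than the average proves (ii), and completes the proof of Theorem~\ref{thm:dist}.

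\subsection{Remarks and an Extension}
\begin{remark}\label{rem:closure}
The equivalence in \cite[Theorem~1]{AWS} must be read up to closure. Let $S$ be a fair bit, $Z$ a constant, $d$ the Hamming distortion, and $Y=X$ binary. Then $(R,1/2)\in\mathcal R$ for $R\le\log2$. For every estimator, however, $n\cdot\dist$ is binomial with parameters $(n,1/2)$. So these boundary points are not achievable when $\delta<1/2$.
\end{remark}

\begin{remark}\label{rem:symbol}
The estimator $\hat s$ minimizes expected distortion, but not always the excess-distortion probability, for which it is invoked in \cite{AWS,SW}. Let $S$ be a fair bit and $Z$ a constant. Let $\hat{\mathcal S}=\{a,b\}$, with $d(a,\cdot)=1$, $d(b,0)=0$, and $d(b,1)=3$. Then $\hat s=a$ exceeds $D=1/2$ surely, whereas the constant estimate $b$ does not. Step \eqref{eq:factor} avoids the issue, because symbolwise optimization is exact for exponential moments.
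\end{remark}

The converse also covers the generalized feedback left open in \cite{SW}.

\begin{proposition}\label{prop:fb}
Theorem~\ref{thm:dist} remains true for encoders of the form $X_t=\phi_t(M,Z^{t-1})$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:fb}.
\end{IEEEproof}

\section{Stein's Exponent as the Sensing Criterion}\label{sec:stein}
We return to open-loop encoding. The state is now i.i.d.\ $P_S$ under hypothesis $\mathcal H=0$ and i.i.d.\ $Q_S$ under $\mathcal H=1$. The radar outputs a guess $\hat{\mathcal H}=h(X^n,Z^n)\in\{0,1\}$. For $i\in\{0,1\}$, put $p_{i,n}=\Pr[\hat M\ne M|\mathcal H=i]$, and let
\[
\alpha_n=\Pr[\hat{\mathcal H}=1|\mathcal H=0],\quad
\beta_n=\Pr[\hat{\mathcal H}=0|\mathcal H=1].
\]

\begin{definition}
A pair $(R,E)$ is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes satisfies $\varlimsup p_{i,n}\le\epsilon$ for $i=0,1$, $\varlimsup\alpha_n\le\delta$, and $-\varliminf\frac1n\log\beta_n\ge E$.
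\end{definition}

Let $W_i$ be the channel from $X$ to $Y$ under $\mathcal H=i$, with mutual information $I_i(P)$. Let $P_{Z|X}$ and $Q_{Z|X}$ be the channels from $X$ to $Z$ under $\mathcal H=0$ and $\mathcal H=1$, and put $\theta(x)=D(P_{Z|X}(\cdot|x)\|Q_{Z|X}(\cdot|x))$. Consider three conditions on a pmf $P$:
\begin{gather*}
(\mathrm C_0)\ \ R\le I_0(P),\qquad(\mathrm C_1)\ \ R\le I_1(P),\\
(\mathrm C_2)\ \ E\le\ip P\theta.
\end{gather*}
If $\theta(x)=\infty$ for some $x$, we regard $(\mathrm C_2)$ as always satisfied. This amounts to taking a closure, since an arbitrarily small mass on that letter makes $\ip P\theta$ infinite.

\begin{theorem}\label{thm:stein}
Let $\epsilon,\delta\ge0$ and $\epsilon+\delta<1$. The closure of the set of $(\epsilon,\delta)$-achievable pairs consists of the pairs $(R,E)$ with the following property.
\begin{itemize}
\item[(a)] If $2\epsilon+\delta<1$: some pmf satisfies all three conditions.
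\item[(b)] If $2\epsilon+\delta\ge1$ and $\epsilon<1/2$: for any two of the conditions, some pmf satisfies both.
\item[(c)] If $\epsilon\ge1/2$: some pmf satisfies $(\mathrm C_0)$ and $(\mathrm C_2)$, and some pmf satisfies $(\mathrm C_1)$ and $(\mathrm C_2)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stein}.
\end{IEEEproof}

In \cite[Theorem~2]{AWS}, and in its corollary for deterministic states, region (a) is asserted for all $\epsilon+\delta<1$. The expurgation there accounts for one decoding constraint, but there is one for each hypothesis. The following example shows that the difference matters.

\begin{example}
Let $S=\mathcal H$ and $\mathcal X=\{0,1,2\}$. Let $Y=1$ if $X=S$ and $Y=0$ otherwise. If $X\ne2$, let $Z=0$. If $X=2$, let $Z$ be $S$ flipped with probability $1/4$. Then $I_i(P)$ is the binary entropy of $P(i)$, and $\ip P\theta=\frac12P(2)\log3$.

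Take $(R,E)=(\log2,\frac14\log3)$. Any two conditions are met by a uniform pmf on two letters. But $(\mathrm C_0)$ and $(\mathrm C_1)$ together force $P(2)=0$, which violates $(\mathrm C_2)$. So this pair lies in regions (b) and (c), and outside the closed region (a). Hence some achievable pairs lie outside region (a) whenever $\epsilon+\delta<1\le2\epsilon+\delta$, for instance when $\epsilon=\delta=2/5$.
\end{example}

\section{Conclusion and Future Directions}
For finite alphabets, the ISAC strong converse follows from one exponential-moment bound and a finite cover. The argument applies to arbitrary block estimators and to generalized feedback. For Stein's exponent under average decoding error, it shows that the region can change at $2\epsilon+\delta=1$ and again at $\epsilon=1/2$. We have not optimized the decay rate in Theorem~\ref{thm:dist}(i). Its best value, and the Stein problem with closed-loop encoding, are natural next questions.

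\appendices
\section{Proof of Theorem~\ref{thm:stein}}\label{app:stein}
\textbf{Converse:} Put $\epsilon_0=\epsilon_1=\epsilon$ and $\epsilon_2=\delta$. Let $(R,E)$ be achievable, and let $J\subseteq\{0,1,2\}$ satisfy $\sum_{j\in J}\epsilon_j<1$. We claim that some pmf satisfies $(\mathrm C_j)$ for all $j\in J$. Since regions (a)--(c) are closed, this gives the converse in all three cases. If $\theta$ takes the value $\infty$, we may delete $2$ from $J$.

Suppose the claim fails. Then the simplex is covered by the open sets
\[
\Big\{P:\sum_xP(x)D(W_i(\cdot|x)\|q)<R-2\gamma\Big\},\quad i\in J\setminus\{2\},
\]
together with $\{P:\ip P\theta<E-3\gamma\}$ if $2\in J$. Here $\gamma>0$ and $q$ range as in Section~\ref{sec:conv}. Take a finite subcover with a common $\gamma$. Partition the messages into classes $\mathcal M_j$, $j\in J$, so that the codeword types in $\mathcal M_j$ lie in sets of the subcover that rule out $(\mathrm C_j)$. Let $w_j=|\mathcal M_j|/N$.

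For $i\in J\setminus\{2\}$, the derivation of \eqref{eq:C} applied to $W_i$ gives
\begin{equation}\label{eq:wi}
w_i-p_{i,n}\le\Pr[\hat M=M,\ M\in\mathcal M_i\,|\,\mathcal H=i]\to0.
\end{equation}
If $2\in J$, apply Lemma~\ref{lem:lr} to $P_{Z|X}$, $Q_{Z|X}$, and the set $\{z^n:h(x^n(m),z^n)=0\}$, for each $m\in\mathcal M_2$. Summing and dividing by $N$ gives
\begin{equation}
w_2-\alpha_n\le e^{-\kappa n}+e^{n(E-2\gamma)}\beta_n.
\end{equation}
For infinitely many $n$ we have $\beta_n\le e^{-n(E-\gamma)}$, and along these $n$ the right side tends to $0$. Hence
\[
1=\sum_{j\in J}w_j\le\sum_{j\in J}\epsilon_j+o(1)
\]
along these $n$, a contradiction.

\textbf{Achievability:} Take a pair in the stated region and decrease $R$ and $E$ slightly, so that the relevant pmfs satisfy their conditions strictly. If $\theta(x)=\infty$ for some $x$, also perturb these pmfs to give $x$ positive mass.

In case (a), draw all codewords i.i.d.\ from the pmf that satisfies all three conditions. In the other cases, split the messages into groups $0,1,2$ with asymptotic fractions
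\[
(\epsilon,\epsilon,1-2\epsilon)\ \text{ in case (b)},\qquad(\tfrac12,\tfrac12,0)\ \text{ in case (c)}.
\]
Draw the codewords of each nonempty group $j$ i.i.d.\ from a pmf that satisfies the two conditions other than $(\mathrm C_j)$. We say that group $j$ is \emph{sacrificed} for task $j$. Its asymptotic fraction is at most $\epsilon_j$. In case (a) nothing is sacrificed.

A message now passes if \eqref{eq:pass} holds for $W=W_0$ or for $W=W_1$, where $P$ is the pmf of its own codeword and $\gamma>0$ is small. The Rx decodes as before. By the argument of Section~\ref{sec:ach}, some wrong message passes with probability at most $2e^{-n\gamma}$. Under $\mathcal H=i$, a true message not sacrificed for task $i$ passes with probability tending to $1$.

The radar declares $\hat{\mathcal H}=0$ exactly when
\begin{equation}\label{eq:NP}
P_{Z|X}^n(Z^n|X^n)>e^{nE}Q_{Z|X}^n(Z^n|X^n).
\end{equation}
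This gives $\beta_n\le e^{-nE}$ for every codebook. Under $\mathcal H=0$, and for messages not sacrificed for task $2$, \eqref{eq:NP} holds with probability tending to $1$ by the law of large numbers. (If $\ip P\theta=\infty$, its right side is zero with probability tending to $1$.)

Thus the three error probabilities, each restricted to the messages not sacrificed for its task, have a sum whose codebook average tends to $0$. A codebook no worse than the average has $p_{i,n}\le\epsilon+o(1)$ for $i=0,1$ and $\alpha_n\le\delta+o(1)$. \hfill$\blacksquare$

\begin{remark}
If $\epsilon$ bounds the \emph{maximal} decoding error, then region (a) is an outer bound for all $\epsilon<1$ and $\delta<1$. Indeed, run the converse with $J=\{0,1,2\}$. The probability in \eqref{eq:wi} is now at least $(1-\epsilon-o(1))w_i$, so $w_0,w_1\to0$. This contradicts $w_2\le\delta+o(1)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:fb}}\label{app:fb}
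Only part (i) needs proof. First, Lemma~\ref{lem:conc} remains true if the joint pmf is $\prod_tP_t(u_t,v_t|v^{t-1})$ and $f_t$, $\mu_t$ depend on $v^{t-1}$. Indeed, as in \eqref{eq:factor}, the expectation of $e^{-\lambda\sum_t(f_t(A_t,U_t)-\mu_t)}$ is at most
\[
\sum_{v^n}\prod_t\max_a\sum_uP_t(u,v_t|v^{t-1})\,e^{-\lambda(f_t(a,u)-\mu_t)}.
\]
Sum over $v_n,v_{n-1},\dots,v_1$ in this order. As in \eqref{eq:taylor}, each sum contributes at most $e^{\lambda^2B^2/2}$. Markov's inequality then concludes as before.

The type of $X^n$ is now random even given $M$, but it always satisfies \eqref{eq:cover}. So if $\hat M=M$ and $\dist\le D$, one of the following events occurs, the last two for some $j\le K$:
\begin{gather}
\sum_td(\hat S_t,S_t)\le\sum_tc(X_t)-n\gamma,\label{eq:e1}\\
\sum_t\log\frac{q_j(Y_t)}{W(Y_t|X_t)}\le-\sum_tk_{q_j}(X_t)-n\gamma,\label{eq:e2}\\
\hat M=M\ \text{ and }\ W^n(Y^n|X^n)\le e^{n(R-\gamma)}q_j^n(Y^n).\label{eq:e3}
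\end{gather}
Condition on $M=m$. Events \eqref{eq:e1} and \eqref{eq:e2} are exponentially unlikely by the extended lemma, applied with $(U_t,V_t)=(S_t,Z_t)$ and $(U_t,V_t)=(Y_t,Z_t)$, respectively.

For \eqref{eq:e3}, write the conditional pmf of $(Y^n,Z^n)$ as
\[
\prod_tW(y_t|x_t)\cdot\prod_tP_{Z|XY}(z_t|x_t,y_t),\quad x_t=\phi_t(m,z^{t-1}),
\]
where $P_{Z|XY}(\cdot|x,y)$ is an arbitrary pmf when $W(y|x)=0$. For each $y^n$, the second product sums to $1$ over $z^n$. So \eqref{eq:e3} has conditional probability at most $e^{n(R-\gamma)}q_j^n(\mathcal G_m)$, whose average over $m$ is at most $e^{-n\gamma}$. A union bound over the $2K+1$ events completes the proof. \hfill$\blacksquare$

\end{document}
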